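# Characterizing a DFA without Negative Examples Takes $n^{(k-1+o(1))n}$ Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deterministic Finite Automaton (DFA) can be inferred from positive examples by bounding the number of states and minimizing the language. Avellaneda and Petrenko showed that every DFA has characteristic positive examples, for which it is the only solution, but did not determine how many are needed.

We determine the exponent of this number. Over $k\ge2$ symbols, an $n$-state DFA needs $n^{(k-1+o(1))n}$ examples in the worst case. This is also the number of all $n$-state DFAs, so refuting the rivals one at a time is essentially optimal. More generally, for an $m$-state target and $n$-state conjectures the number is $\min\{k^{mn},n^{(k-1)n}\}^{1+o(1)}$, however $m$ and $n$ tend to infinity. Adding $o(n^2)$ negative examples does not lower the exponent, although $O(n^2)$ examples of both signs suffice. We also obtain the exact exponents for inference from random traces, for PAC learning from positive examples, and for complete test suites of partially specified machines.

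**Keywords:** Grammatical Inference, Learning from Text, Characteristic Positive Examples, Sample Complexity, Conformance Testing.

## 1. Introduction

Observing a system reveals only what it can do, so a model must often be inferred from positive examples. Gold (1967) proved that regular languages cannot be identified from such data. Avellaneda and Petrenko (2019) avoid this obstacle by fixing a number $n$ of states and asking for a *simplest $n$-conjecture*, a DFA with at most $n$ states that accepts the examples and has an inclusion-minimal language. They call the examples *characteristic* when the target is the only such DFA, and prove that characteristic examples always exist. Their proof adds examples until every rival automaton is refuted. Whether far fewer examples suffice decides whether the guarantee can be used, since on a sample that is not characteristic the method may return a wrong automaton.

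Later work on this approach concerns computation. Roy et al. (2023) gave a symbolic algorithm, and Bordais and Neider (2025) proved that minimizing the number of short accepted strings is NP-complete. Lower bounds are also known for generating strings of a regular language from examples chosen by an adversary (Arenas et al., 2025; Flammarion et al., 2026). In our problem the examples are the best possible ones.

The closest results come from testing. The combination locks of Moore (1956) show that $k^{n-1}$ strings can be necessary over $k$ symbols. If all strings may be tried, $O(m^2k^{n-m+1})$ of them separate a minimal $m$-state machine from all inequivalent $n$-state machines (Vasilevskii, 1973; Chow, 1978). Having only positive examples corresponds to testing a partially specified machine (Yannakakis and Lee, 1995; Petrenko and Yevtushenko, 2005; Larrauri and Bloem, 2022). There, the state-counting method uses tests of length up to $mn$, and hence up to $k^{mn}$ tests. A shortest string common to two DFAs can indeed have length $mn-1$ (Ang and Shallit, 2009), but this does not say how many strings are needed. To our knowledge, no lower bound beyond $2^{O(n)}$ was known.

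We close this gap. There are two brute-force samples for an $m$-state target: its strings of length at most $mn$, and one counterexample for each of the roughly $n^{(k-1)n}$ rivals. Our main theorem says that, in the worst case, the smaller of the two has the optimal exponent, including its leading constant.

The proof constructs a target and many conjectures, each of which refuses just one string of the target, together with its extensions. This string visits almost all $mn$ pairs of states, and each automaton uses the other as memory. We owe the idea that an automaton can lean on its partner in this way to work on repeated games played by automata, in particular Gossner and Hernández (2003). The difficulty here is to waste only a vanishing fraction of the states and transitions of both automata.

Section 2 fixes the terminology and Section 3 proves the main theorem. Section 4 shows that the bound survives $o(n^2)$ negative examples. Section 5 treats random examples and Section 6 treats test suites. Section 7 discusses the scope of the results.

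## 2. Definitions

We fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Asymptotic notation may depend on $k$, and $\log$ has base 2. We write $\mathrm{Pref}(L)$ for the set of prefixes of strings in $L$.

As in Avellaneda and Petrenko (2019), a DFA $\mathcal A$ has a partial transition function and all its states are accepting. Thus $L(\mathcal A)$ is the prefix-closed set of strings that can be read from the initial state. The number of states is $|\mathcal A|$. The states of the minimal DFA of $L$ correspond to the nonempty residuals $\{v\mid uv\in L\}$. A *sink* is a state with a loop on every symbol, so it accepts every continuation.

**Definition 1** *An* $n$-conjecture *for a finite set $S_+$ is a DFA $\mathcal B$ with $|\mathcal B|\le n$ and $S_+\subseteq L(\mathcal B)$. It is* simplest *if it is a minimal DFA and no $n$-conjecture for $S_+$ has a strictly smaller language.*

**Definition 2** *A finite set $S_+\subseteq L(\mathcal A)$ is* $n$-characteristic *for $\mathcal A$ if every $n$-conjecture for $S_+$ accepts all of $L(\mathcal A)$. The least size of such a set is $\chi_n(\mathcal A)$, and $\chi(m,n)$ is the maximum of $\chi_n(\mathcal A)$ over $|\mathcal A|\le m$.*

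For $n=|\mathcal A|$ we recover the characteristic positive examples of Avellaneda and Petrenko.

**Lemma 3** *Let $\mathcal A$ be minimal with $n$ states and let $S_+\subseteq L(\mathcal A)$ be finite. Then $S_+$ is $n$-characteristic if and only if $\mathcal A$ is, up to isomorphism, the only simplest $n$-conjecture for $S_+$.*

**Proof** If $S_+$ is $n$-characteristic, then $L(\mathcal A)$ is the least language of an $n$-conjecture. Conversely, there are finitely many such languages, so each of them includes the language of a simplest $n$-conjecture. If $\mathcal A$ is the only simplest one, they all include $L(\mathcal A)$. ■

**Definition 4** *A DFA $\mathcal B$* isolates *a string $w\in L(\mathcal A)$ from $\mathcal A$ if $L(\mathcal A)\setminus L(\mathcal B)=L(\mathcal A)\cap w\Sigma^*$.*

If such a $\mathcal B$ has at most $n$ states, every $n$-characteristic set contains an extension of $w$. Therefore, if $N$ distinct strings of equal length can each be isolated with $n$ states, then $\chi_n(\mathcal A)\ge N$.

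## 3. Size of Characteristic Positive Examples

Let
$$E(m,n)=n\cdot\min\{m\log k,\ (k-1)\log n\}.$$

**Theorem 5** *For every $\varepsilon>0$ there is $n_0$ such that, for all $m,n\ge n_0$,*
$$(1-\varepsilon)E(m,n)\le\log\chi(m,n)\le(1+\varepsilon)E(m,n).$$

Section 3.1 proves the upper bound. For the lower bound, Section 3.2 introduces an encoding, Sections 3.3 and 3.4 construct the target and the conjectures, and Section 3.5 counts the isolated strings.

### 3.1. Upper bounds

Both arguments are standard. Let $|\mathcal A|\le m$ and $|\mathcal B|\le n$, and let $w$ be a shortest string in $L(\mathcal A)\setminus L(\mathcal B)$. Its proper prefixes lead to distinct pairs of states, since otherwise a factor could be removed. Hence
$$|w|\le mn.\tag{1}$$
So the prefix-maximal elements of $L(\mathcal A)\cap\Sigma^{\le mn}$ form an $n$-characteristic set, and $\chi(m,n)\le k^{mn}$.

Let $\Lambda(n)$ be the number of languages of DFAs with at most $n$ states (see Domaratzki et al., 2002). There are $(j+1)^{kj}$ partial transition tables on $j$ states. A minimal $j$-state DFA yields $(j-1)!$ distinct tables when its non-initial states are renamed. Thus
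$$\Lambda(n)\le\sum_{j=1}^n\frac{(j+1)^{kj}}{(j-1)!}\le n^{(k-1)n}\,2^{O(n)}.\tag{2}$$
Choosing one counterexample for each language that does not include $L(\mathcal A)$ gives $\chi(m,n)\le\Lambda(n)$. This proves the upper bound of Theorem 5.

### 3.2. Blocks and delimiters

We first show the mechanism over a larger alphabet.

**Example 1** *Use the symbols $0,1,a_1,\dots,a_M$. The target has $M$ states. It ignores bits and requires the symbols $a_\tau$ to appear in cyclic order. A conjecture has $W=2^d$ paths, one spelling each $d$-bit string, and any deviation from a path leads to a sink. Choose $d$-bit strings $b_1,\dots,b_{MW}$ so that the pairs $(b_i,\ i\bmod M)$ are distinct, and read the indices of $a$ modulo $M$. From the end of path $b_i$, let $a_i$ lead to the start of path $b_{i+1}$, and leave this transition undefined for $i=MW$. Within the language of the target, the only way to reach the undefined transition is to read $b_1a_1b_2a_2\cdots b_{MW}a_M$. So each of $(W!)^M$ strings is isolated with $W(d+1)+1$ states.*

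In this example, most states of a conjecture merely spell a name. To reach the exact exponent, almost every state must both spell a symbol and carry $k-1$ freely chosen transitions. We therefore overlap the paths on a ring that can be left at any state. The target decides where the ring must be left by counting symbols. It also has to remember an index, and it stores most of this index in the initial value of its counter, from which it can be recovered at the end of the count.

Fix an integer $t\ge4$ and put
$$h=t^2,\qquad T=2t^2,\qquad s=t^3.$$
A *block* is a string $0^ty_1\cdots y_{t^2-1}$ with every $y_i\in1\Sigma^{t-1}$. Blocks have length $s$, and their number $g$ satisfies
$$\log g=(t-1)(t^2-1)\log k\ge(1-2/t)\,s\log k.\tag{3}$$
For $1\le r\le k-1$, the *delimiter* $D_r$ is the string $0^Tr$.

**Lemma 6** *A concatenation of blocks has no factor $0^{2t}$, and the factor $0^t1$ occurs in it exactly at the beginnings of blocks.*

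**Proof** Number the positions from 0. A position divisible by $t$ but not by $s$ holds 1, and any $2t$ consecutive positions contain such a position.

Every block begins with $0^t1$. Conversely, let $0^t1$ occur at position $p$. The multiple $q$ of $t$ in $[p,p+t-1]$ holds 0, so a block begins at $q$. Then positions $q,\dots,q+t-1$ hold 0. Since position $p+t$ holds 1, we have $p=q$. ■

For $z\in\Sigma^{2s}$, let $\varphi(z)\in\{0,\dots,s-1\}$ be the position, modulo $s$, of the first occurrence of $0^t1$ in $z$. Let $\varphi(z)=0$ if there is none.

A *type* is a pair $(r,j)$ with $1\le r\le k-1$ and $0\le j<s$. There are $M=(k-1)s$ types. We list them in any order and repeat the list, which gives a sequence $\tau_i=(r_i,j_i)$, $i\ge1$, of period $M$. The *successor* of $\tau_i$ is $\tau_{i+1}$.

### 3.3. The target

Let $\ell\ge1$ be an integer and $\lambda=\ell s$. The target $\mathcal A$ has one *lane* for each $r\in\{1,\dots,k-1\}$. Lane $r$ has its own copy of the following three parts.

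- **Counter.** Its states are $c_0,\dots,c_\lambda$ and, for each multiple $i$ of $h$ with $0\le i<\lambda$, the states $c'_{i+1},\dots,c'_{i+2t-1}$. Every symbol leads from a state of index $p<\lambda$ to $c_{p+1}$, with one exception. For each such multiple $i$, the symbol 0 leads along $c_i\to c'_{i+1}\to\dots\to c'_{i+2t-1}$ and is undefined in $c'_{i+2t-1}$.
- **Tree.** Its states are the strings of length at most $2s$ without the factor $0^{2t}$. The empty string is identified with $c_\lambda$. A symbol $a$ leads from $z$ to $za$ whenever $za$ is a state.
- **Gates.** There is a *gate* $G_{r,j}$ for each $0\le j<s$. Every symbol leads from a tree state $z$ of length $2s$ to $G_{r,\varphi(z)}$.

The *entry* of type $(r,j)$ is the state $c_j$ of lane $r$. From $G_{r,j}$, a path through $T$ new states spells $D_r$ and ends in the entry of the successor of $(r,j)$. There are no other transitions. The initial state is the entry of $\tau_1$. With $C=k^{2s+1}+s(T+1)$, which does not depend on $\ell$, we have
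$$|\mathcal A|\le(k-1)\big((1+2/t)\lambda+C\big).\tag{4}$$

The few primed states are enough to stop a misplaced delimiter.

**Lemma 7** *If $\mathcal A$ can read $D_r$ from a state $q$, then $q$ is a gate of lane $r$.*

**Proof** From an inner state of a delimiter path, fewer than $T$ consecutive zeros can be read. From a gate of another lane, the last symbol of $D_r$ cannot be read.

It remains to exclude the case where $q$ is in a counter or a tree. All runs from such a state that reach a gate first do so after the same number $d\ge1$ of symbols.

If $d\le T$, the nonzero symbol $r$ arrives after only $T-d<T$ zeros of a delimiter path, so it cannot be read.

If $d>T$, all $T$ zeros are read within the counter and the tree. In the counter, at most $h-1$ symbols lead to an index divisible by $h$. The only state with this index is unprimed, and the counter accepts at most $2t-1$ further zeros from it. The tree accepts at most $2t-1$ consecutive zeros. The total is less than $h+4t\le T$, a contradiction. ■

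### 3.4. The conjectures

Let $x$ be a concatenation of $W$ blocks. We read it cyclically and write $x[p]$ for its symbol at position $p$ modulo $Ws$. For $b\in\{0,\dots,W-1\}$ and a type $\tau=(r,j)$, put $p=bs+\lambda+2s-j$ and define the *segment*
$$u(b,\tau)=x[bs]\,x[bs+1]\cdots x[p-1]\cdot a\cdot D_r,\qquad a=(x[p]+r)\bmod k.\tag{5}$$
Its length depends only on $\tau$.

**Lemma 8** *In $\mathcal A$, the segment $u(b,\tau_i)$ leads from the entry of $\tau_i$ to the entry of $\tau_{i+1}$.*

**Proof** Let $\tau_i=(r,j)$. By Lemma 6, the part of the segment taken from $x$ has no factor $0^{2t}$. So its first $\lambda-j$ symbols lead from $c_j$ to $c_\lambda$, and its remaining $2s$ symbols form a tree state $z$. The first block boundary in $z$ is at position $j$, so $\varphi(z)=j$ by Lemma 6. Then $a$ leads to $G_{r,j}$, and $D_r$ leads to the next entry. ■

A *schedule* is a sequence $\sigma=(b_1,\dots,b_{MW})$ in $\{0,\dots,W-1\}$ such that the pairs $(b_i,\tau_i)$ are distinct. Every pair $(b,\tau)$ then occurs exactly once, and there are $(W!)^M$ schedules. Put
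$$w_\sigma=u(b_1,\tau_1)\,u(b_2,\tau_2)\cdots u(b_{MW},\tau_{MW}).$$
These strings have equal length, and they belong to $L(\mathcal A)$ by Lemma 8.

The DFA $\mathcal B_\sigma$ has a sink and the following parts.

- **Ring.** Its states are the integers modulo $Ws$, and $x[p]$ leads from $p$ to $p+1$. The initial state is $b_1s$.
- **Tubes.** For each $b$ and $r$, the tube $(b,r)$ is a path with $T+1$ new states that spells $D_r$ and ends in the ring state $bs$. One more path with $T+1$ states, the *final tube*, spells $D_{r_{MW}}$, except that its last transition is undefined. All other symbols lead from tube states to the sink.
- **Exits.** Each ring state can be written uniquely as $p=bs+\lambda+2s-j$ modulo $Ws$, with $0\le b<W$ and $0\le j<s$. Its transition on $(x[p]+r)\bmod k$ is called the exit $(b,(r,j))$. For $i<MW$, the exit $(b_i,\tau_i)$ leads to the first state of the tube $(b_{i+1},r_i)$. The exit $(b_{MW},\tau_{MW})$ leads to the first state of the final tube.

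Exactly one transition of $\mathcal B_\sigma$ is undefined, and
$$|\mathcal B_\sigma|=Ws+\big((k-1)W+1\big)(T+1)+1\le(1+3k/t)\,Ws.\tag{6}$$

**Lemma 9** *The DFA $\mathcal B_\sigma$ isolates $w_\sigma$ from $\mathcal A$.*

**Proof** For $i<MW$, the segment $u(b_i,\tau_i)$ leads in $\mathcal B_\sigma$ from $b_is$ to $b_{i+1}s$. The last symbol of the last segment meets the undefined transition. So $\mathcal B_\sigma$ rejects $w_\sigma$ and its extensions.

Conversely, take a string of $L(\mathcal A)\setminus L(\mathcal B_\sigma)$, and let $v$ be its shortest prefix rejected by $\mathcal B_\sigma$. The run on $v$ avoids the sink and ends at the undefined transition. Hence
$$v=(y_1a_1D_{\rho_1})\cdots(y_qa_qD_{\rho_q}),$$
where $y_i$ is read along the ring, $a_i$ takes an exit whose type has first component $\rho_i$, and $D_{\rho_i}$ follows a tube. Only the last of these tubes is final.

We show by induction that the $i$-th piece is $u(b_i,\tau_i)$. Before this piece, $\mathcal B_\sigma$ is in state $b_is$, and $\mathcal A$ is in the entry of $\tau_i$ by Lemma 8. Since $v\in L(\mathcal A)$, Lemma 7 shows that $y_ia_i$ leads $\mathcal A$ to a gate of lane $\rho_i$.

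From the entry of $\tau_i$, the first gate is reached after exactly $\lambda-j_i+2s+1$ symbols, and it lies in lane $r_i$. Reaching a gate again requires reading $0^T$. But $y_i$ has no factor $0^{2t}$ by Lemma 6, so $y_ia_i$ has no factor $0^T$. Therefore $|y_i|=\lambda+2s-j_i$ and $\rho_i=r_i$. The exit taken is thus $(b_i,\tau_i)$, and the piece is $u(b_i,\tau_i)$.

This exit enters the final tube exactly when $i=MW$. So $q=MW$ and $v=w_\sigma$. ■

### 3.5. Counting the isolated strings

Call a step of a run *free* if all $k$ symbols are defined in the state from which it is taken. We record the number of free steps for use in Section 5.

**Theorem 10** *For every $\varepsilon\in(0,1)$ and all sufficiently large $m$ and $n$, there are a DFA $\mathcal A$ with $|\mathcal A|\le m$ and a set $X\subseteq L(\mathcal A)$ of strings of equal length such that:*

1. *each $w\in X$ is isolated from $\mathcal A$ by a DFA $\mathcal B_w$ with at most $n$ states;*
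2. *$\log|X|\ge(1-\varepsilon)E(m,n)$;*
3. *the run of $\mathcal A$ on each $w\in X$ has at least $(1-\varepsilon)mn$ free steps.*

**Proof** Fix $t\ge(3k+7)/\varepsilon$. Below, $m$ and $n$ exceed a threshold that depends only on $k$ and $t$.

Let $\ell$ be the largest integer for which the right side of (4) is at most $m$. Then $\ell\ge1$ and
$$(k-1)\lambda\ge(1-3/t)\,m.\tag{7}$$
Put $W_0=n/(s(1+3k/t))$. Let $d$ be the largest integer with $1\le d\le\ell$ and $g^d\le W_0/t$. Let $W$ be the largest multiple of $g^d$ not exceeding $W_0$. Then $W\ge(1-1/t)W_0$, so
$$Ws\ge\big(1-(3k+1)/t\big)\,n.\tag{8}$$

A de Bruijn cycle of order $d$ over $g$ letters is a cyclic sequence of length $g^d$ in which every string of length $d$ occurs exactly once. It exists for all $g$ and $d$ (van Aardenne-Ehrenfest and de Bruijn, 1951). Take such a cycle with the blocks as letters, and let $x$ consist of $W/g^d$ copies of it. Let $X$ be the set of all strings $w_\sigma$. Item 1 follows from Lemma 9 and (6).

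The segment $u(b,\tau)$ begins with the $d$ blocks of $x$ that start at position $bs$, so it determines $b$ modulo $g^d$. The positions of the segments in $w_\sigma$ do not depend on $\sigma$. Hence each string of $X$ comes from at most $(W/g^d)^{MW}$ schedules. Since $W!\ge(W/3)^W$,
$$|X|\ge\frac{(W!)^M}{(W/g^d)^{MW}}\ge(g^d/3)^{(k-1)Ws}.\tag{9}$$

If $d=\ell$, then (3) and (7) give $(k-1)d\log g\ge(1-5/t)\,m\log k$. Otherwise $g^d>W_0/(tg)$, so $d\log g$ is at least $\log n$ minus a constant that depends only on $k$ and $t$. In both cases
$$(k-1)\log(g^d/3)\ge(1-6/t)\min\{m\log k,\ (k-1)\log n\}.$$
With (8) and (9), this gives $\log|X|\ge(1-(3k+7)/t)E(m,n)$, which proves item 2.

Each segment takes more than $\lambda-s$ steps in a counter, and at most $\lambda/h$ of them are not free. So it has at least $(1-1/t)\lambda$ free steps. There are $(k-1)Ws$ segments, and (7) and (8) give item 3. ■

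Items 1 and 2 prove the lower bound of Theorem 5. That theorem also holds for DFAs with arbitrary sets of accepting states. The lower bound is unaffected by admitting more automata, the length in (1) becomes at most $m(n+1)$, and (2) gains a factor $2^n$.

To obtain minimal targets with exactly $n$ states, we add a prefix.

**Lemma 11** *If $|\mathcal A|<n$, there is $p\ge0$ such that the minimal DFA $\mathcal A'$ of $\mathrm{Pref}(0^p1L(\mathcal A))$ has exactly $n$ states. If $\mathcal B$ isolates $w$ from $\mathcal A$, then a DFA with $|\mathcal B|+1$ states isolates $0^p1w$ from $\mathcal A'$.*

**Proof** The size of the minimal DFA is at most $n$ for $p=0$, increases by at most one when $p$ does, and is at least $p+1$. So it takes the value $n$. For the second claim, give $\mathcal B$ a new initial state that loops on 0 and moves to the old initial state on 1. ■

**Corollary 12** *In the worst case over minimal $n$-state DFAs $\mathcal A$, the least number of positive examples for which $\mathcal A$ is the only simplest $n$-conjecture is $n^{(k-1+o(1))n}$.*

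**Proof** By Lemma 3, this number is $\chi_n(\mathcal A)$, which is at most $\Lambda(n)$. For the lower bound, apply Theorem 10 with both parameters equal to $n-1$, and then Lemma 11. ■

Algorithm 3 of Avellaneda and Petrenko (2019) refutes at least one language with each example that it adds. Its worst-case output size therefore has the optimal exponent.

## 4. Adding Negative Examples

One may hope that a modest number of negative examples removes this cost. Let $\mathcal A$ be minimal with $n$ states, let $S_+\subseteq L(\mathcal A)$, and let $S_-$ be disjoint from $L(\mathcal A)$. We say that $(S_+,S_-)$ *forces* $\mathcal A$ if every $n$-conjecture for $S_+$ that rejects all of $S_-$ accepts all of $L(\mathcal A)$.

The method of Vasilevskii (1973) and Chow (1978) gives $O(n^2)$ labeled strings with which no other language of an $n$-state DFA is consistent. Such a sample forces $\mathcal A$. With asymptotically fewer negative examples, the full cost returns.

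**Theorem 13** *For every function $\nu(n)=o(n^2)$ there are minimal $n$-state DFAs for which every forcing sample with at most $\nu(n)$ negative examples has at least $n^{(k-1-o(1))n}$ positive examples.*

The idea is to spend almost all states of the target on remembering an index. If there are few negative examples, a rival can merge most of these states and use the savings to isolate a string. The merging uses the familiar link between consistent DFAs and graph coloring (see Heule and Verwer, 2010).

**Proof** We may assume that $n$ is large and $\nu=\nu(n)\ge n$. Put
$$R=\big\lceil(n/\sqrt\nu)^{1/2}\big\rceil,\quad q=\lceil2\log_kn\rceil,\quad m=\lceil\log^2n\rceil,\quad P=\Big\lfloor\frac{n-m-q-5}{R+3}\Big\rfloor.$$
Then $R\to\infty$, $R\sqrt\nu=o(n)$, $k^q>\nu$, $P=o(n)$ and $PR=n-o(n)$.

*Remembering an index.* The *code* of $i\in\{0,\dots,P-1\}$ is the pair $(i\bmod R,\lfloor i/R\rfloor)$. For such $i$ and all $\alpha,\beta\ge0$, put
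$$f(i,\alpha,\beta)=0^i\,1\,0^{R+\alpha}\,1\,0^\beta\,1.$$
Let $\mathcal P$ be a partition of $\{0,\dots,P-1\}$ in which members of a class are distinct modulo $R$. Call $f(i,\alpha,\beta)$ *forbidden* unless $(\alpha,\beta)$ is the code of a member of the class of $i$. Let $K_{\mathcal P}$ be the set of strings with no forbidden prefix.

This language has a DFA with at most $2R|\mathcal P|+2P+3$ states. It uses $P$ states to count the first run of zeros, and $2R$ states per class to count the second. The class and $\alpha$ leave at most one permitted $\beta$, which is checked by a shared countdown of at most $P$ states. Two more states read the second and third runs once no permitted $\beta$ remains. The last state is a sink.

Let $K$ be the language for the partition into singletons, so $K\subseteq K_{\mathcal P}$ for every $\mathcal P$. After the first $R$ zeros of the second run, a DFA for $K$ only has to count down a code, which takes $P$ shared states for that run. So $K$ has a DFA with at most $P(R+3)+3$ states.

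The $PR$ strings $0^i10^u$ with $i<P$ and $u<R$ have distinct residuals in $K$. Indeed, $R-u$ is the least $z$ such that the residual omits a string of $0^z10^*1$. The code of $i$ is then the only pair $(\alpha,\beta)$ for which the residual contains $0^{R-u+\alpha}10^\beta1$. Each of these residuals contains both 0 and 1.

*The target.* Put $\kappa=\lceil1+\sqrt{2\nu}+P/\sqrt R\,\rceil$ and
$$n'=PR-(2R\kappa+2P+2q+m+4).$$
Since $R\kappa=o(n)$, we have $n'=n-o(n)$. Apply Theorem 10 to $m$ and $n'$, with $\varepsilon$ tending to 0 sufficiently slowly. As $m/\log n\to\infty$, we get a DFA $\mathcal A_0$ and a set $X$ with $|X|\ge n^{(k-1-o(1))n}$.

The language $L'=\mathrm{Pref}(0\Sigma^qL(\mathcal A_0)\cup1K)$ has a DFA with at most $1+q+m+P(R+3)+3<n$ states. By Lemma 11, there is $p$ such that the minimal DFA $\mathcal A$ of $\mathrm{Pref}(0^p1L')$ has exactly $n$ states. The strings $0^i$ with $i\le p$ have distinct residuals, each containing only one string of length 1. These differ from the $PR$ residuals above, so $p+1\le n-PR$.

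*The rivals.* Let $(S_+,S_-)$ force $\mathcal A$, with $|S_-|\le\nu$. Join two distinct indices $i,i'$ by an edge if they are congruent modulo $R$, or if a negative example begins with $0^p11f(i,\alpha,\beta)$ where $(\alpha,\beta)$ is the code of $i'$. Each negative example contributes at most one edge, so there are at most $\nu+P^2/(2R)$ edges.

A graph with chromatic number $c$ has at least $c(c-1)/2$ edges. Hence this graph has a proper coloring with at most $\kappa$ colors. Let $\mathcal P$ be the partition into color classes. Since $k^q>\nu$, we can also choose $z\in\Sigma^q$ such that no negative example begins with $0^p10z$.

For $w\in X$, let $\mathcal C_w$ behave like $\mathcal A$ with two changes. After $0^p11$ it accepts $K_{\mathcal P}$, and after $0^p10z$ it continues as $\mathcal B_w$. Comparing $q$ symbols with $z$ takes at most $2q$ states, so
$$|\mathcal C_w|\le(p+2)+2q+m+(2R\kappa+2P+3)+n'\le n.$$

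The second change affects no negative example. A negative example that begins with $0^p11$ continues with some $f(i,\alpha,\beta)$ where $(\alpha,\beta)$ is not the code of $i$. Since the coloring is proper, this pair is not the code of another member of the class of $i$ either. So $\mathcal C_w$ rejects all of $S_-$.

Finally, $\mathcal C_w$ isolates $0^p10zw$ from $\mathcal A$, because $K\subseteq K_{\mathcal P}$. Thus $S_+$ contains an extension of $0^p10zw$ for each $w\in X$, and $|S_+|\ge|X|$. ■

## 5. Random Examples

The experiment of Avellaneda and Petrenko (2019) draws its examples by random walks. A *random trace* is a prefix of a walk that starts in the initial state and chooses uniformly among the defined symbols at each step. Such examples are much more expensive than well-chosen ones.

**Theorem 14** *In the worst case over minimal $n$-state DFAs, $k^{(1+o(1))n^2}$ independent random traces are necessary and sufficient to form an $n$-characteristic set with probability at least $1/2$. The upper bound uses walks cut off after $n^2$ steps, and the lower bound holds for traces of any length.*

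**Proof** By (1), each $n$-state DFA that omits a string of the target is refuted by one trace with probability at least $k^{-n^2}$. After $n^2k^{n^2}$ traces, the probability that some such DFA survives is at most $\Lambda(n)e^{-n^2}=o(1)$.

For the lower bound, apply Theorem 10 with both parameters equal to $n-1$, and then Lemma 11. Fix $w\in X$. Every $n$-characteristic set contains an extension of $0^p1w$. The distribution of a walk depends only on the language, so by item 3 a trace has this prefix with probability at most $k^{-(1-\varepsilon)(n-1)^2}$. A union bound finishes the proof. ■

Our construction also limits learners that do not use simplest conjectures. In *PAC learning from positive examples* (Natarajan, 1987; Kivinen, 1995), there are an unknown DFA with at most $n$ states and language $L$, and an unknown distribution $\mu$ on $\Sigma^*$ with $\mu(L)>0$. The learner receives independent strings drawn from $\mu$ conditioned on $L$, and may output any language $H$. We say that it succeeds if $\mu(H\triangle L)\le1/8$. With examples of both signs, $O(\log\Lambda(n))=O(n\log n)$ of them would suffice.

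**Theorem 15** *The least number of positive examples with which a learner succeeds with probability at least $1/2$, for all targets and distributions, is $n^{(k-1+o(1))n}$. This remains true for distributions on strings of length at most $n\lceil(k-1)\log_kn\rceil$.*

There are only $n^{(k-1+o(1))n}$ strings of that length. So, in the exponent, learning costs as much as listing the whole domain.

**Proof** Let the learner output the intersection of the languages of all $n$-conjectures, which is a subset of $L$. Suppose that a language omits a positive example with probability $\theta$. It contains $q$ examples and omits the next with probability $\theta(1-\theta)^q\le1/(q+1)$. So the expected error is at most $\Lambda(n)/(q+1)$, and $q=16\Lambda(n)$ suffices by Markov's inequality.

For the lower bound, apply Theorem 10 with $m=\lceil(k-1)\log_kn\rceil$, and let $N=|X|\ge n^{(1-\varepsilon)(k-1)n}$. By (1), the strings of $X$ have length at most $mn$. Moreover, $L(\mathcal B_w)\cap X=X\setminus\{w\}$.

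The rest is the usual argument for complements of singletons. Choose $w\in X$ uniformly and take $\mathcal B_w$ as the target. Let $\mu$ give mass $1/2$ to $w$ and spread the rest uniformly over $X\setminus\{w\}$. Success requires $w\in X\setminus H$ and $|X\setminus H|\le1+(N-1)/4$. Given at most $N/4$ examples, $w$ is uniform among at least $3N/4$ unseen strings. The probability of success is then at most $(N+3)/(3N)$, which is below $1/2$ for $N>6$. ■

## 6. Complete Test Suites

A *specification* is a partial deterministic Mealy machine with inputs $\Sigma$ and a fixed finite set of outputs containing 0 and 1. An *implementation* is a complete deterministic Mealy machine over the same alphabets. A *test* is an input string defined in the specification and applied from the initial state. An implementation fails a test if its outputs differ from the specified ones. A set of tests is *$n$-complete* if every implementation with at most $n$ states that fails some test fails one in the set.

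**Theorem 16** *As $m,n\to\infty$, the worst-case size of a smallest $n$-complete set, over specifications with at most $m$ states, is $2^{(1+o(1))E(m,n)}$. The lower bound also holds for adaptive randomized testers that must expose each faulty implementation with probability at least $1/2$.*

**Proof** The arguments of Section 3.1 give the upper bound. A shortest failed test has length at most $mn$, and outputs multiply the count in (2) by $2^{O(n)}$.

For the lower bound, take $\mathcal A$ and $X$ from Theorem 10. Give output 0 to all transitions of $\mathcal A$ and of each $\mathcal B_w$, and complete $\mathcal B_w$ with loops that have output 1. Then $\mathcal B_w$ fails exactly the tests with prefix $w$.

Until a test fails, the tester sees only zeros. Once its random choices are fixed, it therefore follows a single sequence of tests, and each of them exposes at most one $\mathcal B_w$. So $q$ tests expose a uniformly chosen $\mathcal B_w$ with probability at most $q/|X|$. ■

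The worst-case bound $k^{mn}$ of state counting thus has the optimal exponent for $m\le(k-1)\log_kn$. Beyond this point, the optimal exponent is attained by using one test per faulty machine.

## 7. Conclusions

We determined the exponent of the number of positive examples that characterize a DFA under a bound on the number of states. In the worst case, no sample improves on brute force, and $o(n^2)$ negative examples do not change this. The same construction gives the exponents for random traces, for PAC learning from positive examples, and for testing partial machines.

These are asymptotic worst-case results, and the threshold in Theorem 10 is very large. They do not exclude small samples for particular protocols. For instance, (1) gives samples of size polynomial in $n$ for each fixed language of polynomial growth.

They also do not apply to every rule for choosing among simplest conjectures. Two inequivalent partial DFAs with at most $n$ states differ on a string of length at most $2n$ (Moore, 1956). A learner that minimizes the number of accepted strings up to this length, in the manner of Bordais and Neider (2025), therefore returns the target once it has seen the target's $O(k^{2n})$ short strings. By Corollary 12, language inclusion alone can require superexponentially more.

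It remains open to determine, for an individual target $\mathcal A$, the exponential growth rate of $\chi_n(\mathcal A)$ in $n$, and whether this rate is computable from $\mathcal A$.
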